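# How Many Players Does It Take to Reveal Private Information?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst observes players whose payoffs depend on their own action and on one of $d\ge3$ states. Every group of $k$ players behaves as if it had seen a public signal. We ask what share of all choices may still have to be called mistakes if one public signal is to explain the whole population. When the distribution of action profiles is observed and $k\ge d$, the worst case lies between $\rho-\rho^2$ and $\rho$, where $\rho=(d-1)/(k+1)$. When only each player's own action frequencies are observed, the worst case has order $k^{-d/(2d-2)}$, for fixed $d$ and any fixed bound $n\ge3$ on the number of actions. With two actions, the same rate holds up to a factor $k^{o(1)}$. With no bound on the number of actions, the share can be arbitrarily close to one for every $k$.

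## 1 Introduction

Choice frequencies can show that players do not share the same information. Doval and Eilat (2023) make this precise for games in which each player cares only about her own action and the state. Their Corollary 1 says that a distribution of action profiles is consistent with a public signal exactly when it can be rationalized for one fictitious agent, who chooses the whole profile and collects the sum of the payoffs.

This test asks two things of the analyst. She must treat all players at once, and she must observe how their actions are correlated. Neither is needed in the other application of that paper. In ring-network games, their Proposition 2 decides consistency with some information structure from the players' separate action frequencies, two players at a time. It is natural to ask whether the test for public information can be made local in the same way, at least approximately, and whether it survives the loss of the joint distribution.

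In this paper, we determine how far these improvements can go. Suppose that every coalition of $k$ players passes the test. We measure what remains undetected by the *error* of the data: the smallest expected share of choices that fail to be best responses to a single public signal. We study the worst case over games with $d\ge3$ states and any number of players.

With joint data and $k\ge d$, Theorem 1 places the worst-case error between $\rho-\rho^2$ and $\rho=(d-1)/(k+1)$. Thus no coalition size gives an exact test, but about $(d-1)/\varepsilon$ players detect any error above $\varepsilon$. As $\varepsilon\to0$, the constant $d-1$ cannot be lowered.

With separate action frequencies the answer changes. For fixed $d$ and a fixed bound $n\ge3$ on the number of actions, Theorem 2 shows that the required coalition size has order $\varepsilon^{-2+2/d}$. The exponent is the same with two actions. Theorem 3 instead fixes $\varepsilon$ and lets $n\ge d^2$ be large. The required size then has order $d\log n$. In particular, with three states and enough actions, every $k$ players can look publicly informed even though almost none of the population's choices can be explained by one public signal.

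All our examples are exactly rationalized by private signals. What the local tests miss in them is therefore private information, not irrationality.

**Related literature.** The closest papers are Doval and Eilat (2023) and its successor, Doval, Eilat, Liu and Zhou (2025). The latter, building on Bergemann, Brooks and Morris (2022), also asks when one information structure explains choices in several decision problems. Lu (2016) studies a related question when choices from all menus are observed, and Han, Kaido and Magnolfi (2026) develop statistical tests of information orderings. We know of no earlier bounds on what is lost by comparing only $k$ players, or $k$ decision problems, at a time.

That locally consistent distributions need not be globally consistent goes back at least to Vorob'ev (1962). Quantitative versions underlie lower bounds for linear programming hierarchies (Charikar, Makarychev and Makarychev, 2009). In our problem the hidden variable is a belief of fixed dimension and must be read through best responses. Approximate Helly theorems (Adiprasito, Bárány, Mustafa and Terpai, 2020; Ivanov, 2026) also pass from $k$-wise to approximate global feasibility, with rates governed by the ambient norm.

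Our upper bounds adapt known tools. The one for joint data combines separation with the sampling argument of Clarkson (1995) and Gärtner and Welzl (2001). The ones for marginal data use the halving method (Matoušek, Welzl and Wernisch, 1993) and the discrepancy theorem of Matoušek (1995). Alexander (1990) proved the matching discrepancy lower bound. His result limits that method of proof, but it does not supply data that pass every local test. Constructing such data is our main contribution. One of the constructions uses Maurey's empirical method (Pisier, 1981), as Rudelson and Vershynin (2008) do in compressed sensing.

## 2 Model

**Base game:** There is a set $\Theta$ of $d$ states and a common prior $\mu_0$. We write $D=d-1$ for the dimension of $\Delta(\Theta)$. Player $i\in[N]$ has a finite action set $A_i$ and payoff $u_i(a_i,\theta)$. Let $a_i^*(\mu)$ be her set of best responses at belief $\mu$, and let $\Delta_i^*(a_i)$ be the polytope of beliefs at which $a_i$ is a best response. In examples, we specify payoffs directly as affine functions of the belief.

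**Data:** *Joint data* consist of a distribution $\nu$ on $A=\times_iA_i$. *Marginal data* consist of distributions $\nu_i\in\Delta(A_i)$, one per player. Following Doval and Eilat (2023), we call the data BCE-consistent, respectively M-BCE-consistent, if they arise from best responses to some possibly private signals.

**Definition 1 (Public accounts).** A *public account* of the data is a random pair $(\mu,a)\in\Delta(\Theta)\times A$ such that $\mathbb E\mu=\mu_0$ and the law of $a$ agrees with the data. Player $i$ *errs* if $a_i\notin a_i^*(\mu)$. The error of the account is
$$\frac1N\sum_{i}\Pr\big(a_i\notin a_i^*(\mu)\big).$$
The *error of the data*, $\operatorname{err}(\nu)$, is the infimum over accounts. The data are *public* if some account has error zero.

Finitely many beliefs always suffice, since beliefs with the same best-response sets can be pooled. For joint data, being public is the public BCE-consistency of Doval and Eilat (2023).

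**Definition 2 (Local tests).** The data are *$k$-public* if their restriction to each coalition of at most $k$ players is public.

Such data satisfy every necessary condition for public information that involves at most $k$ players, whatever its form. Note that $1$-public marginal data are M-BCE-consistent: give the players their own rationalizing signals, independently conditional on the state.

**Worst-case errors:** Let $J(d,k)$ be the supremum of the error over all games with $d$ states and all BCE-consistent, $k$-public joint data. Let $M(d,n,k)$ be the supremum over all games with $d$ states and at most $n$ actions per player, and all $k$-public marginal data.

**Remark 1 (Error as a distance).** For marginal data, $\operatorname{err}(\nu)$ is the least value of $\frac1N\sum_i\mathrm{TV}(\nu_i,\nu_i')$ over public data $\nu'$, where TV denotes total variation distance. In one direction, replace each mistake by a best response. In the other, couple $\nu_i'$ optimally with $\nu_i$. The error thus measures how often choices must be changed, not the payoff lost through them.

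## 3 Joint data

**Theorem 1 (Joint data).** *Let $k\ge d\ge3$ and $\rho=(d-1)/(k+1)$. Then*
$$\rho-\rho^2\le J(d,k)\le\rho .$$
*Moreover, the upper bound holds for all $k$-public joint data with $k\ge d\ge2$, BCE-consistent or not.*

The lower bound is proved in Appendix A.1. There, each player reveals whether one coordinate of the belief exceeds a threshold, and thresholds are assigned at random. A coalition holds about $k/D$ thresholds per coordinate. It therefore cannot detect a downward shift of about $D/k$ in every coordinate, whereas the population can. The example uses large action sets to record the random assignment.

The upper bound rests on the fact that at most $D$ players are needed to pin down an extreme belief.

*Proof of the upper bound.* Assume $N>k$, since otherwise the data are public. For $a$ in the support of $\nu$ and a coalition $S$, let $K_S(a)=\bigcap_{i\in S}\Delta_i^*(a_i)$. This set is nonempty when $|S|\le k$. As $k\ge D+1$, Helly's theorem makes it nonempty for every $S$.

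Fix $c\in\mathbb R^\Theta$. Order beliefs by $c\cdot\mu$, breaking ties lexicographically, and let $x_S(a)$ be the greatest element of $K_S(a)$. If $|S|=k$, an error-free account for $S$ gives
$$\sum_a\nu(a)\,c\cdot x_S(a)\ge c\cdot\mu_0. \tag{1}$$

Now let $|T|=k+1$. The beliefs strictly greater than $x_T(a)$ form a convex set $U$ that misses the nonempty set $K_T(a)$. By Helly's theorem, $U$ misses $K_B(a)$ for some $B\subseteq T$ with $|B|\le D$. For $i\in T\setminus B$ we then have $x_{T\setminus\{i\}}(a)=x_T(a)\in\Delta_i^*(a_i)$.

Draw $a\sim\nu$ and, independently, a uniformly random $k$-set $S$. Put $\mu=x_S(a)$. Members of $S$ do not err. By the previous paragraph, a random player outside $S$ errs with probability at most $D/(k+1)=\rho$. By (1), $c\cdot\mathbb E\mu\ge c\cdot\mu_0$.

Let $Q$ be the set of priors under which $\nu$ has an account with error at most $\rho$. We have shown that $\sup_{q\in Q}c\cdot q\ge c\cdot\mu_0$ for every $c$. Hence $\mu_0\in Q$, provided $Q$ is convex and compact.

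To check this, let $f(\mu,a)$ be the fraction of players who err. It is lower semicontinuous in $\mu$, so $Z_a=\operatorname{conv}\{(\mu,r):f(\mu,a)\le r\le1\}$ is compact. The set $Q$ is the projection of $\big(\sum_a\nu(a)Z_a\big)\cap\{r\le\rho\}$. ∎

## 4 Marginal data

With joint data, all coalitions must explain the same action profiles. With marginal data, each coalition may also choose how its members' actions are correlated. We now measure the cost of this freedom.

### 4.1 A bounded number of actions

Write
$$\gamma=\frac12+\frac1{2D}=\frac d{2d-2}.$$

**Theorem 2 (Marginal data).** *Fix $d\ge3$ and $n\ge2$.*

1. *For all $k\ge1$, $M(d,n,k)\le Ck^{-\gamma}$, where $C$ depends only on $d$ and $n$.*
2. *If $n\ge3$, then for all $k\ge1$, $M(d,n,k)\ge ck^{-\gamma}$, where $c>0$ depends only on $d$.*
3. *As $k\to\infty$, $M(d,2,k)=k^{-\gamma+o(1)}$.*

With three states and three actions, for instance, the worst-case error has order $k^{-3/4}$, while joint data guarantee $2/(k+1)$. The proof occupies Appendices A.2–A.4. It uses the following result.

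**Observation 1 (Matoušek, 1995, Theorem 1.2).** *Let $D\ge2$. Let $\mathcal R$ be a family of subsets of an $m$-element set that induces at most $C_0t^D$ distinct subsets on any $t\ge1$ elements. Then there are signs $\xi_x\in\{\pm1\}$ such that $|\sum_{x\in R}\xi_x|\le Cm^{1-\gamma}$ for all $R\in\mathcal R$, where $C$ depends only on $D$ and $C_0$.*

For the upper bound, we start from the core condition in Doval and Eilat (2023, Proposition 1). If a distribution over posteriors $\tau$ implements $\nu_i$, then
$$\nu_i(B)\le\tau\{\mu:a_i^*(\mu)\cap B\ne\emptyset\}\qquad\text{for all }B\subseteq A_i. \tag{2}$$
A large error is certified by an average of these inequalities that every Bayes plausible $\tau$ violates. Observation 1 thins this average to $k$ terms.

For the lower bounds, we take public data and move each player's frequencies slightly up or down according to the signs in Observation 1. No public signal can reproduce this pattern. The difficulty is to show that *every* coalition of $k$ players can reproduce it *exactly*.

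Fourier analysis matches a coalition's perturbations by a signed measure over beliefs, which is not an information structure. A third action removes this obstacle. We arrange three regions of beliefs in which the players choose between actions $1$ and $2$, between $2$ and $3$, and between $3$ and $1$. Equal mass in all three regions cancels out of the data. Negative mass in the first region can therefore be replaced by positive mass in the other two. With two actions we select players at random instead, at the cost of the $o(1)$ in the exponent.

### 4.2 When are local tests uninformative?

The upper bound in Theorem 1 does not depend on the number of actions. The one in Theorem 2 does, and this cannot be avoided.

**Theorem 3 (Many actions).** *For each $\varepsilon\in(0,1)$ there are positive constants $c,C,n_0$, depending only on $\varepsilon$, such that for all $d\ge3$ and $n\ge\max\{d^2,n_0\}$,*
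$$M(d,n,k)\ge1-\varepsilon\quad\text{if }k\le c\,d\log n,\qquad M(d,n,k)\le\varepsilon\quad\text{if }k\ge C\,d\log n .$$
*In particular, $\sup_nM(d,n,k)=1$ for every $d\ge3$ and every $k$.*

The proof is in Appendix A.5. Each player in the example reports an integer forecast of her own random variable under quadratic loss. Almost all her reports fall in at most two residue classes modulo a large integer. The congruences of any $k$ players can be met at a common belief, but no belief meets more than a small fraction of all of them.

Three states are the fewest for which this can happen.

**Proposition 1 (Two states).** *For all $n$ and all $k\ge2$, $M(2,n,k)\le1/(k+1)$.*

*Proof.* Identify beliefs with points of $[0,1]$, and order each player's actions by the slope of their payoff. Let $U$ be uniform on $[0,1]$ and let $a_i$ be the $U$-quantile of $\nu_i$. This defines joint data with the given marginals.

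Take an error-free account of the marginal data of a coalition $S$, with belief distribution $\tau$. Let $\mu$ be the $U$-quantile of $\tau$. By the rearrangement inequality, each $i\in S$ earns at least as much under $(\mu,a_i)$ as in that account, where she earns $\mathbb E_\tau\max_bu_i(b,\mu)$. So $a_i$ is almost surely a best response to $\mu$. The joint data are therefore $k$-public, and the upper bound in Theorem 1 applies. ∎

**Remark 2.** We do not know whether the $o(1)$ in Theorem 2 can be removed. Nor do we determine the sharp joint dependence of $M(d,n,k)$ on $n$ and $k$ between the regimes of Theorems 2 and 3.

## References

Adiprasito, K., I. Bárány, N. Mustafa and T. Terpai (2020): "Theorems of Carathéodory, Helly, and Tverberg without dimension," *Discrete & Computational Geometry*, 64.

Alexander, R. (1990): "Geometric methods in the study of irregularities of distribution," *Combinatorica*, 10.

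Bergemann, D., B. Brooks and S. Morris (2022): "Counterfactuals with latent information," *American Economic Review*, 112.

Charikar, M., K. Makarychev and Y. Makarychev (2009): "Integrality gaps for Sherali–Adams relaxations," *Proceedings of STOC*.

Clarkson, K. (1995): "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM*, 42.

Doval, L. and R. Eilat (2023): "The core of Bayesian persuasion," arXiv:2307.13849.

Doval, L., R. Eilat, T. Liu and Y. Zhou (2025): "Revealed information," arXiv:2411.13293.

Gärtner, B. and E. Welzl (2001): "A simple sampling lemma: analysis and applications in geometric optimization," *Discrete & Computational Geometry*, 25.

Han, S., H. Kaido and L. Magnolfi (2026): "Testing information ordering for strategic agents," arXiv:2402.19425.

Ivanov, G. (2026): "No-dimensional results of combinatorial convexity. Dimension strikes back," arXiv:2602.20035.

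Lu, J. (2016): "Random choice and private information," *Econometrica*, 84.

Matoušek, J. (1995): "Tight upper bounds for the discrepancy of half-spaces," *Discrete & Computational Geometry*, 13.

Matoušek, J., E. Welzl and L. Wernisch (1993): "Discrepancy and approximations for bounded VC-dimension," *Combinatorica*, 13.

Pisier, G. (1981): "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Rudelson, M. and R. Vershynin (2008): "On sparse reconstruction from Fourier and Gaussian measurements," *Communications on Pure and Applied Mathematics*, 61.

Vorob'ev, N. (1962): "Consistent families of measures and their extensions," *Theory of Probability and Its Applications*, 7.

## A Omitted proofs

### A.1 Proof of the lower bound in Theorem 1

Fix $0<\varepsilon<\rho-\rho^2$, so that $\varepsilon<1/4$. Let $m$ be large and $N=Dm$. A *label* $\sigma$ is a bijection from the players to the *roles* $(j,t)\in[D]\times[m]$.

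**The game.** Choose distinct beliefs $p_\sigma$, one per label, each with support $\{\theta_1,\dots,\theta_D\}$. For $y\in\mathbb R^D$, set
$$\mu_\sigma(y)=p_\sigma+\delta\sum_{j=1}^Dy_j(\mathbf 1_{\theta_d}-\mathbf 1_{\theta_j}).$$
Take $\delta>0$ so small that, for $y\in[0,m]^D$, this is a belief strictly closer to $p_\sigma$ than to any other $p_{\sigma'}$. Let $y^\sigma(\mu)$ be the inverse affine map, and put $y_0^\sigma\equiv0$. Note that $\sum_jy_j^\sigma(\mu)=\mu(\theta_d)/\delta$.

Player $i$ has actions $(\sigma,b,l)$, with $b\in\{0,1\}$ and $l\in\{0,\dots,D\}$. Writing $(j,t)=\sigma(i)$, her payoff is
$$K\big(2p_\sigma\cdot\mu-\|p_\sigma\|^2\big)+b\big(y_j^\sigma(\mu)-t\big)-y_l^\sigma(\mu).$$
For $K$ large, all best responses at $\mu_\sigma(y)$ with $y\in[0,m]^D$ carry the label $\sigma$. At these beliefs, $(\sigma,1,0)$ is optimal if $y_j\ge t$, and $(\sigma,0,0)$ is optimal if $y_j\le t$.

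**The data.** Draw $\sigma$ and $z\in\{0,\dots,m\}^D$ uniformly and independently. The player with role $(j,t)$ chooses $(\sigma,\mathbf 1[z_j\ge t],0)$. The action profile determines $(\sigma,z)$.

Let $\bar y=m(\frac12-\varepsilon)$ and $\mu_0=\mathbb E\mu_\sigma(\bar y,\dots,\bar y)$. Any random vector $y$ whose coordinates all have mean $\bar y$ satisfies $\mathbb E\mu_\sigma(y)=\mu_0$.

**The data are BCE-consistent.** Put $y_j=\lambda z_j+(1-\lambda)\max\{2z_j-m,0\}$. The mean of the maximum is $m/4+O(1)$, so some $\lambda\in[0,1]$ gives $\mathbb Ey_j=\bar y$. Draw the state from $\mu_\sigma(y)$ and tell each player only her own action. Since $2z_j-m\le y_j\le z_j$,
$$\mathbb E[y_j\mid z_j\ge t]\ge\mathbb E[2z_j-m\mid z_j\ge t]=t,\qquad\mathbb E[y_j\mid z_j<t]<t .$$
So every recommendation is obedient.

**The data are $k$-public.** Fix $|S|=k$. Let $\underline y_j$ be the largest $t\le z_j$ with $(j,t)\in\sigma(S)$, or $0$ if there is none. No member of $S$ errs at $\mu_\sigma(y)$ when $\underline y\le y\le z$.

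For $r\ge1$, we have $z_j-\underline y_j\ge r$ exactly when $z_j\ge r$ and $\sigma(S)$ avoids the roles $(j,z_j),\dots,(j,z_j-r+1)$. Therefore, as $m\to\infty$,
$$\frac{\mathbb E[z_j-\underline y_j]}m=\frac1m\sum_{r=1}^m\frac{m+1-r}{m+1}\cdot\frac{\binom{N-r}k}{\binom Nk}\longrightarrow\int_0^1(1-s)\Big(1-\frac sD\Big)^kds .$$
Integrating by parts, the limit equals
$$\rho\Big(1-\int_0^1(1-s/D)^{k+1}ds\Big)\ge\rho\Big(1-\frac D{k+2}\Big)>\varepsilon .$$
The finite sum depends on neither $S$ nor $j$. For large $m$, a fixed convex combination $y$ of $\underline y$ and $z$ thus has mean $\bar y$ in every coordinate. The belief $\mu_\sigma(y)$ gives an error-free account for $S$.

**The error is at least $\varepsilon$.** Consider any belief $\mu$ and any profile $(\sigma,z)$. If some coordinate of $y^\sigma(\mu)$ is negative, all $N$ players err, because each gains by changing $l$. Otherwise, every player with a role $(j,t)$ such that $y_j^\sigma(\mu)<t\le z_j$ errs. In both cases the number of errors is at least
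$$\sum_jz_j-\mu(\theta_d)/\delta .$$
In any account, this has expectation $Dm/2-D\bar y=\varepsilon N$. Letting $\varepsilon\uparrow\rho-\rho^2$ completes the proof. ∎

### A.2 Upper bounds for marginal data

We use the standard fact that $h$ affine functions on $\mathbb R^D$ have at most $\sum_{r\le D}2^r\binom hr\le(2h+1)^D$ sign patterns in $\{-,0,+\}^h$. The next lemma contains part 1 of Theorem 2.

**Lemma 1.** *For $d\ge3$ and $n\ge2$, we have $M(d,n,k)\le C(d,n)k^{-\gamma}$. Also, $M(d,n,k)\le C\sqrt{d\log(nk)/k}$ for an absolute constant $C$.*

*Proof.* Let $\nu$ be $k$-public. The set $V$ of public marginal data is a nonempty polytope, since it is a linear image of the set of obedient outcomes of the agent with payoff $\sum_iu_i$. By Remark 1 and the minimax theorem, there is a probability distribution $\lambda$ on pairs $(i,B)$, with $B\subseteq A_i$, such that
$$\operatorname{err}(\nu)\le\sum_{i,B}\lambda(i,B)\big[\nu_i(B)-\nu_i'(B)\big]\qquad\text{for all }\nu'\in V .$$
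The right side depends on $\lambda$ only through the functions $w_i=\sum_B\lambda(i,B)\mathbf 1_B$. Decomposing $w_i$ into its upper level sets uses total weight $\max w_i\le\sum_B\lambda(i,B)$. We may thus assume that $\lambda(i,\cdot)$ is supported on these level sets and the empty set.

Define
$$R_\mu=\{(i,B):a_i^*(\mu)\cap B\ne\emptyset\},\qquad Q_s=\{(i,B):\nu_i(B)\ge s\},$$
and let $\mathcal R$ be the family of all these sets. Given any Bayes plausible $\tau$, let each player choose a best response that maximizes $w_i$. The resulting element of $V$ yields
$$\operatorname{err}(\nu)\le\int_0^1\lambda(Q_s)\,ds-\mathbb E_\tau\lambda(R_\mu). \tag{3}$$
Let $\lambda'$ be a nonnegative measure on at most $k$ pairs, and let $\tau$ come from an error-free account for the players involved. By (2), the right side of (3) is nonpositive when $\lambda'$ replaces $\lambda$. Hence
$$\operatorname{err}(\nu)\le2\max_{R\in\mathcal R}|\lambda(R)-\lambda'(R)| .$$

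To construct $\lambda'$, approximate $\lambda$ by the uniform distribution on a multiset $X_r$ of $2^rk$ pairs. The approximation error vanishes as $r\to\infty$.

On any $t$ elements, $R_\mu$ is determined by the signs of at most $t\binom n2$ payoff differences, and the sets $Q_s$ are nested. So $\mathcal R$ induces at most $2(tn^2)^D$ subsets. Any multiset of at most $m$ pairs therefore has a signing whose sums over all members of $\mathcal R$ are at most $\beta(m)$ in absolute value. Observation 1 allows $\beta(m)=C(d,n)m^{1-\gamma}$. Random signs and Hoeffding's inequality allow $\beta(m)=C\sqrt{md\log(mn)}$.

Obtain $X_{j-1}$ from $X_j$ by keeping the smaller sign class. Then $|X_j|\le2^jk$, and
$$\left|\frac{|R\cap X_{j-1}|}{2^{j-1}k}-\frac{|R\cap X_j|}{2^jk}\right|\le\frac{\beta(2^jk)}{2^jk}\qquad\text{for all }R\in\mathcal R.$$
Let $\lambda'$ put mass $1/k$ on each element of $X_0$. Summing over $j\ge1$ and letting $r\to\infty$ gives both bounds. ∎

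### A.3 Proof of Theorem 2, part 2

**Preliminaries.** Constants in this subsection depend only on $d$. The first lemma certifies a large error.

**Lemma 2.** *Suppose each of $N$ players has at most three actions, one of them called $1$. Suppose also that at every belief at most $3D$ players have several best responses. Then there are signs $\xi_i$ with the following property. If marginal data $\nu'$ are public and $\nu_i(1)=\nu_i'(1)+\varepsilon\xi_i$ for all $i$, then $\operatorname{err}(\nu)\ge\varepsilon-CN^{-\gamma}$.*

*Proof.* Apply Observation 1 to the sets $\{i:a_i^*(\mu)=\{1\}\}$, which the sign-pattern bound permits. For every belief and action profile, $|\sum_i\xi_i\mathbf 1[a_i=1]|$ is then at most $CN^{1-\gamma}+3D$ plus the number of players who err. Take expectations in an account of $\nu$ and in an error-free account of $\nu'$, and subtract. ∎

The second lemma lets us change the mass of one half-space without changing that of the others. For an integer $L\ge1$, let
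$$\mathcal I=\{0,\dots,L-1\}^{D-1}\times\{0,\dots,L-1\},\qquad\Omega=[0,1]^{D-1}\times[-DL,DL].$$
For $i=(v,j)\in\mathcal I$ and $z=(x,y)\in\Omega$, put
$$\ell_i(z)=y+v\cdot x-j,\qquad H_i=\{z\in\Omega:\ell_i(z)>0\}.$$
Fix a smooth even function $\Phi$, supported in $(-1,1)$, with $\Phi(0)=1$ and $\int_0^1s^r\Phi(s)\,ds=0$ for $0\le r\le D-2$. One is obtained by correcting the moments of an even bump with bumps supported away from $0$. Set $\psi_i=-\Phi'\circ\ell_i$. For each $x\in[0,1]^{D-1}$, the support of $\psi_i(x,\cdot)$ lies inside $[-DL,DL]$.

**Lemma 3.** *The functions $\psi_i$ satisfy:*

*(a) $\int_{H_{i'}}\psi_i=\mathbf 1[i=i']$ for all $i,i'\in\mathcal I$;*

*(b) $\int_\Omega f\psi_i=0$ for every affine $f$;*

*(c) $\|\sum_ic_i\psi_i\|_{L^1(\Omega)}\le C\sqrt L\,\|c\|_2$ for every $c\in\mathbb R^{\mathcal I}$.*

*Proof.* Integrating in $y$ gives
$$\int_{H_{i'}}\psi_i=\int_{[0,1]^{D-1}}\Phi\big(j'-j+(v-v')\cdot x\big)\,dx .$$
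If $v=v'$, this is $\mathbf 1[j=j']$. Otherwise the argument of $\Phi$ is an integer plus a sum of between $1$ and $D-1$ independent uniform variables with integer endpoints. Between consecutive integers, its density is a polynomial of degree at most $D-2$. The integral then vanishes, which proves (a).

Part (b) follows by integrating in $y$, because $\int\Phi'=0$ and $\int s\Phi'(s)\,ds=-\int\Phi=0$.

For (c), let $F=\sum_ic_i\psi_i$ and write $\mathrm e(s)=\exp(2\pi\sqrt{-1}\,s)$. The Fourier transform of $F$ in $y$ is
$$-\widehat{\Phi'}(\omega)\sum_vC_v(\omega)\,\mathrm e(\omega v\cdot x),\qquad\text{where }C_v(\omega)=\sum_jc_{(v,j)}\mathrm e(-\omega j).$$
Substitute $x'=|\omega|x$, enlarge the domain to a cube of side $\lceil|\omega|\rceil$, and use orthogonality. With Plancherel's theorem this gives
$$\|F\|_2^2\le\int_{\mathbb R}|\widehat{\Phi'}(\omega)|^2\Big(1+\frac1{|\omega|}\Big)^{D-1}\sum_v|C_v(\omega)|^2\,d\omega .$$
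The vanishing moments give $\widehat{\Phi'}(\omega)=O(|\omega|^D)$ near zero. So the weight in front of the sum is bounded and decays rapidly. The sum has period $1$ and integral $\|c\|_2^2$ over a period. Hence $\|F\|_2\le C\|c\|_2$, and (c) follows from $|\Omega|=2DL$. ∎

To control ties, we move the points $(v,j)$ slightly, within $[0,L]^D$, so that any $D+1$ of them are affinely independent. We write $(\tilde v,\tilde j)$, $\tilde\ell_i$ and $\tilde H_i$ for the perturbed objects and leave $\psi_i$ unchanged. By (a), a small enough perturbation leaves the matrix $\big(\int_{\tilde H_{i'}}\psi_i\big)$ invertible, with inverse of Euclidean operator norm at most $2$.

**The game.** Actions are $r\in\{1,2,3\}$, with $r+1$ and $r+2$ read cyclically. Fix linearly independent full-support beliefs $p_1,\dots,p_d$, and let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. Define linear maps $\Gamma_1,\Gamma_2,\Gamma_3:\mathbb R^\Theta\to\mathbb R^d$ by
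$$\Gamma_rp_r=e_1,\qquad\Gamma_{r+1}p_r=e_2+re_3,\qquad\Gamma_{r+2}p_r=-e_1-e_2-re_3\qquad(r=1,2,3),$$
and by $\Gamma_1p_l=\Gamma_2p_l=e_l$ and $\Gamma_3p_l=-2e_l$ for $l\ge4$. Each map is invertible, and the three sum to zero. Every $h\in\mathbb R^d$ therefore defines a decision problem through
$$u(r,\mu)-u(r+1,\mu)=h\cdot\Gamma_r\mu .$$

When $h=e_2$ and $\mu=p_r$, actions $r$ and $r+1$ tie and $r+2$ is strictly worse. Moving slightly toward $p_{r+2}$ gives a full-support belief $q_r$ at which $r$ is uniquely optimal. By continuity there is $\delta>0$ such that, whenever $\|h-e_2\|<\delta$:

- action $r+2$ is not optimal within distance $\delta$ of $p_r$;
- every point of the affine hull of $\Delta(\Theta)$ within distance $\delta$ of $q_r$ is a belief at which $r$ is uniquely optimal.

The players are the $N=L^D$ elements of $\mathcal I$. For $\kappa>0$, give player $i$ the vector $h_i$ below, and associate with $z=(x,y)\in\Omega$ the vector $\hat z$:
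$$h_i=(-\kappa^2\tilde j/L,\ 1,\ \kappa\tilde v/L),\qquad\hat z=(1,\ \kappa^2y/L,\ \kappa x).$$
Then $h_i\cdot\hat z=\kappa^2\tilde\ell_i(z)/L$. Let $\phi_r(z)$ be $\Gamma_r^{-1}\hat z$, normalized to have total mass one.

Choose $\kappa$, depending only on $d$, so that every $h_i$ is within $\delta$ of $e_2$, every $\Gamma_r^{-1}\hat z$ is positive, and every $\phi_r(z)$ is within $\delta$ of $p_r$. At the belief $\phi_r(z)$, action $r$ is optimal for player $i$ if $z\in\tilde H_i$, and action $r+1$ is optimal otherwise.

Any $d$ of the vectors $h_i$ are linearly independent, and $\Gamma_r\mu\ne0$ at every belief. So at most $3D$ players have a tie at any belief. Let $\xi$ be the signs from Lemma 2.

**The data.** Let $\varepsilon=c_0/\sqrt{Lk}$, where $c_0>0$ is a small constant, and set
$$\mu_0=\frac16\sum_{r=1}^3(p_r+q_r),\qquad\nu_i=\Big(\frac13+\frac{\varepsilon\xi_i}6,\ \frac13-\frac{\varepsilon\xi_i}6,\ \frac13\Big).$$

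**The data are $k$-public.** Let $P$ and $P'$ be any probability measures on $\Omega$. Take $z_1\sim P$ and $z_2,z_3\sim P'$. With probability $1/6$ each, let the public belief be one of
$$\phi_r(z_r),\qquad q_r+p_r-\mathbb E\phi_r(z_r)\qquad(r=1,2,3).$$
Its mean is $\mu_0$. At the second belief in this display, all players choose $r$. Player $i$'s best responses therefore have distribution
$$\frac16\Big(2+P(\tilde H_i)-P'(\tilde H_i),\ \ 2-P(\tilde H_i)+P'(\tilde H_i),\ \ 2\Big). \tag{4}$$
Taking $P=P'$ shows that the uniform marginal data are public.

Now fix $|S|\le k$. Choose $F=\sum_ic_i\psi_i$ with $\int_{\tilde H_i}F=\varepsilon\xi_i\mathbf 1[i\in S]$ for all $i$. Then $\|c\|_2\le2\varepsilon\sqrt k$. Lemma 3 gives $\int F=0$ and, for $c_0$ small, $\|F\|_1\le2$. So the positive and negative parts of $F$ have the same mass, which is at most one. Adding a common measure to both produces probability measures with $P-P'=F\,dz$. By (4), this gives an error-free account for $S$.

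**The error.** Since $N^{-\gamma}=1/\sqrt{LN}$, Lemma 2 gives
$$\operatorname{err}(\nu)\ge\frac1{\sqrt L}\Big(\frac{c_0}{6\sqrt k}-\frac C{\sqrt N}\Big).$$
Take $L=\lceil(Kk)^{1/D}\rceil$ for a large constant $K$. The right side is then at least $c_0/(12\sqrt{Lk})\ge ck^{-\gamma}$. ∎

### A.4 Proof of Theorem 2, part 3

We keep the preliminaries of Appendix A.3. Fix $\eta\in(0,1)$ and write $G=L^{D-1}$. Constants may now also depend on $\eta$. We replace the signed measure of Lemma 3 by a bounded one, using the following inequality.

**Lemma 4.** *For all large $L$, there is $I\subseteq\mathcal I$ with $|I|\ge L^D/2$ such that*
$$\|w\|_1\le L^{-\eta/20}\sqrt G\,\Big\|f+\sum_iw_i\mathbf 1_{H_i}\Big\|_{L^1(\Omega)} \tag{5}$$
*for every affine $f$ and every $w$ supported on at most $L^{D-\eta}$ elements of $I$.*

*Proof.* Call $w\in\mathbb R^{\mathcal I}$ *bad* if it has at most $L^{D-\eta}$ nonzero entries and violates (5) for some $f$. For integers $s\ge L^{1/4}$, we construct families $\mathcal F_s$ of at most $2^{s/4}$ sets, each of size at least $s/2$, such that the support of every bad vector contains a member of some $\mathcal F_s$.

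This suffices. A uniformly random subset $I$ contains such a member with probability at most $\sum_{s\ge L^{1/4}}2^{-s/4}=o(1)$. It has size at least $L^D/2$ with probability at least $1/2$.

Take a bad $w$, let $g=f+\sum_iw_i\mathbf 1_{H_i}$, and note that $w_i=\int g\psi_i$ for all $i$ by Lemma 3. Rescale so that $\|g\|_1=1$. Then $|w_i|\le C$. Sorting the entries and comparing with the harmonic series gives a set $S$ of some size $s\le L^{D-\eta}$ on which
$$|w_i|\ge t:=\frac{L^{-\eta/20}\sqrt G}{s(1+D\ln L)}.$$
Since $t\le C$ and $G\ge L$, we have $s\ge L^{1/4}$ for large $L$. We now describe $w$ approximately with $o(s)$ bits, uniformly in $s$.

*Step 1: few boxes are rich.* Tile $\Omega$ by boxes of side $1/L$ in each $x$-coordinate and side $1$ in $y$. Each has volume $1/G$. Let $U_i$ be the union of the boxes that meet $\{|\ell_i|\le1\}$, so that $|\ell_i|\le D+1$ on $U_i$.

On $U_i\cap U_{i'}$ we have $|(v-v')\cdot x-(j-j')|\le2D+2$. If the intersection is nonempty, this forces $|j-j'|\le C(1+\|v-v'\|_\infty)$. It also confines $x$ to a set of measure at most $C/(1+\|v-v'\|_\infty)$. Hence $|U_i\cap U_{i'}|\le C/(1+\|i-i'\|_\infty)$. As $S$ consists of $s$ points of $\mathbb Z^D$ and $D\ge2$,
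$$\sum_{i,i'\in S}|U_i\cap U_{i'}|\le Cs^{2-1/D}.$$
Let $\alpha=L^{-\eta/8}$. Call a box *rich* if it lies in at least $\alpha G$ of the sets $U_i$ with $i\in S$. The number of rich boxes is at most
$$\frac{Cs^{2-1/D}}{\alpha^2G}=\frac{Cs}{\alpha^2}\Big(\frac s{L^D}\Big)^{1-1/D}\le CsL^{-\eta/4}.$$
Write $w_i=w_i'+w_i''$, where $w_i'$ is the integral of $g\psi_i$ over the rich boxes.

*Step 2: describing $w'$.* Divide each rich box into $\lceil L^{\eta/(8D)}\rceil^D$ congruent smaller boxes of the same shape. In the coordinates $(Lx,y)$, derivatives of $\psi_i$ of any fixed order are bounded uniformly in $i$ and $L$. On each smaller box, the Taylor polynomial at its center, of a degree depending only on $D$ and $\eta$, thus approximates $\psi_i$ within $L^{-2D}$.

Record the list of rich boxes. Record also, to precision $L^{-4D}$, the integral of $g$ against each Taylor monomial on each smaller box. These integrals lie in $[-1,1]$. The record takes $O(sL^{-\eta/8}\log L)$ bits and determines every $w_i'$ within $O(L^{-2D})$.

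*Step 3: describing $w''$.* Sample $m=\lceil s/\ln^2L\rceil$ independent points from the density $|g|$, and discard those in rich boxes. Summing over the retained points $z$, define
$$\hat w_i=\frac1m\sum_z\operatorname{sign}(g(z))\,\psi_i(z),\qquad\hat p_i=\frac1m\sum_z\mathbf 1_{U_i}(z).$$
Then $\mathbb E\hat w_i=w_i''$. Let $p_i=\mathbb E\hat p_i$ and $\beta=(\ln L)/m$. Each draw contributes to $m\hat w_i$ a bounded term with variance at most $Cp_i$. By Bernstein's inequality and a union bound, some sample satisfies
$$|\hat w_i-w_i''|\le C\big(\sqrt{p_i\beta}+\beta\big)\quad\text{and}\quad p_i\le2\hat p_i+C\beta\qquad\text{for all }i\in\mathcal I .$$
For each retained point, record its box, its sign, and its position to precision $L^{-4D}$. This takes $O(s/\log L)$ bits. It determines every $\hat p_i$ exactly and every $\hat w_i$ within $O(L^{-2D})$.

*Step 4: decoding.* Since $\beta\ge L^{-D}$, the two records determine numbers $\tilde w_i$ and $E_i$ such that
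$$|\tilde w_i-w_i|\le E_i:=C_1\big(\sqrt{\hat p_i\beta}+\beta\big)\qquad\text{for all }i\in\mathcal I,$$
where $C_1$ is a fixed constant. The set $\{i:|\tilde w_i|>E_i\}$ is determined by $s$ and the records, and it lies in the support of $w$.

No retained point is in a rich box, so $\sum_{i\in S}\hat p_i\le\alpha G$. At least half of the elements of $S$ therefore have $\hat p_i\le2\alpha G/s$. For these,
$$E_i\le CL^{-\eta/16}\sqrt G\,(\ln L)^3/s<t/2 .$$
So the decoded set has at least $s/2$ elements. For large $L$ there are at most $2^{s/4}$ possible records. The decoded sets form the required family $\mathcal F_s$. ∎

**The example.** Perturb the half-spaces as in Appendix A.3. This changes the norm on the right of (5) by at most $\|w\|_1\max_i|H_i\triangle\tilde H_i|$. For a small perturbation, (5) thus holds for the $\tilde H_i$ with an extra factor $2$.

Embed $\Omega$ affinely in the relative interior of $\Delta(\Theta)$, and let the prior be its center. The players are the elements of $I$. Player $i$ earns $\tilde\ell_i$ from action $1$ and zero from action $2$. At most $D$ players are indifferent at any belief. The uniform distribution on $\Omega$ shows that the data $\nu_i'(1)=|\tilde H_i|/|\Omega|$ are public. With $\xi$ from Lemma 2, set
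$$\nu_i(1)=\nu_i'(1)+\varepsilon\xi_i,\qquad\varepsilon=\frac{L^{\eta/20}}{2\sqrt G\,|\Omega|}=\frac{L^{\eta/20}}{4D}\,L^{-D\gamma}.$$

Fix $S\subseteq I$ with $|S|\le L^{D-\eta}$. By the perturbed form of (5), the linear functional
$$f+\sum_{i\in S}w_i\mathbf 1_{\tilde H_i}\ \longmapsto\ \varepsilon\sum_{i\in S}\xi_iw_i$$
is well defined and has norm at most $1/|\Omega|$ on a subspace of $L^1(\Omega)$. By the Hahn–Banach theorem, it is represented by a function $F$ with $|F|\le1/|\Omega|$.

Then $1/|\Omega|+F$ is a probability density with mean $\mu_0$, and it gives mass $\nu_i(1)$ to $\tilde H_i$ for each $i\in S$. So the $\nu_i$ are probability distributions, and the data are $\lfloor L^{D-\eta}\rfloor$-public.

By Lemma 2, their error is at least $\varepsilon-CL^{-D\gamma}$, which exceeds $L^{-D\gamma}$ for large $L$. Taking $L=\lceil k^{1/(D-\eta)}\rceil$ gives $M(d,2,k)\ge ck^{-\gamma D/(D-\eta)}$ for large $k$. Since $\eta$ is arbitrary, this and Lemma 1 prove part 3. ∎

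### A.5 Proof of Theorem 3

The upper bound follows from the second estimate in Lemma 1, because $d\le\sqrt n$.

For the lower bound, fix an integer $q$ with $(8/q)^{\varepsilon/4}\le2^{-22}$. Write $|s|_q$ for the distance from $s$ to $q\mathbb Z$. Let
$$P=\lceil n^{1/4}\rceil,\qquad X=\{1,\dots,P\}^{d-2},\qquad\Lambda=\log_2|X|\ge\frac d{12}\log_2n,\qquad N_0=\lfloor\Lambda/2\rfloor .$$
We have $P^2\ge d$. For $n_0$ large, we also have $P\ge5q^2$ and $N_0\ge\Lambda/3$. We prove the bound for all $k\le\Lambda/(4\log_2(2q))$.

Put $w=\lceil4dP/\varepsilon\rceil$ and $R=w+dP$. Identify $\Delta(\Theta)$ affinely with a simplex of points $(x,y)\in\mathbb R^{d-2}\times\mathbb R$ that contains $[-P,P]^{d-2}\times[-qR,qR]$ and on which $\|x\|_\infty\le2dP$. A coordinatewise rescaling of $\{z\in\mathbb R^D:z_l\ge-1,\ \sum_lz_l\le D\}$ has these properties. The prior is the origin.

**Choosing the players.** Draw $N_0$ independent pairs $(v_i,\beta_i)$ uniformly from $[0,q)^{d-2}\times[0,q)$. We claim that with positive probability all of the following hold:

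(a) For every set $S$ of at most $k$ indices, some $x\in X$ has $|v_i\cdot x-\beta_i|_q<1/4$ for all $i\in S$.

(b) At least $N_0/2$ of the $\beta_i$ are within $1/4$ of an integer.

(c) At every belief $(x,y)$, at most $\varepsilon N_0/4$ indices satisfy $\min_\pm|y+v_i\cdot x\pm\beta_i|_q\le3/4$.

For (a), fix $S$. Each $x$ succeeds with probability $(2q)^{-|S|}$. These events are pairwise independent. Indeed, modulo $q$, the variable $v_i\cdot x-\beta_i$ is uniform and independent of $v_i$, while $v_i\cdot(x-x')$ is uniform for distinct $x,x'\in X$. Chebyshev's inequality and a union bound over $S$ show that (a) fails with probability at most $2^{N_0}(2q)^k/|X|\le2^{-\Lambda/4}$.

Property (b) has probability at least $1/2$.

For (c), round each coordinate of $x$ to a multiple of $1/(dq)$, and round $y$ to an integer. This changes $y+v_i\cdot x$ by less than $1$. Reading $y$ modulo $q$, there are at most $q(5d^2qP)^{d-2}\le2^{6\Lambda}$ rounded points. At each of them, the indices satisfy $\min_\pm|y+v_i\cdot x\pm\beta_i|_q\le2$ independently, each with probability at most $8/q$. So (c) fails with probability at most
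$$2^{6\Lambda}\,2^{N_0}\,(8/q)^{\varepsilon N_0/4}\le2^{6\Lambda-21N_0}\le2^{-\Lambda}.$$
The claim follows for $n_0$ large.

Fix such a draw. The players are the $N\ge N_0/2$ indices in (b). Let $b_i$ be the integer nearest to $\beta_i$. Player $i$ chooses an integer $a\in[-qw,qw]$ and earns $2a(y+v_i\cdot x)-a^2$. Her best responses are the available integers nearest to $y+v_i\cdot x$. She has $2qw+1=O_\varepsilon(n^{3/4})$ actions, which is at most $n$ for $n_0$ large.

**The data.** For $|a|<qw$, set
$$\nu_i(a)=\frac{\mathbf 1[a\equiv b_i]+\mathbf 1[a\equiv-b_i]}{2(2R+1)},$$
with congruences modulo $q$. Split the remaining mass equally between $qw$ and $-qw$. The actions with $|a|<qw$ have total mass at least $(2w-1)/(2R+1)\ge1-\varepsilon/2$.

**The data are $k$-public.** Given a coalition $S$, take $x$ from (a). Let the public belief be uniform on the points $\pm(x,qr)$, for integers $|r|\le R$. Its mean is the prior.

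For $i\in S$, there is a unique integer $t_i$ nearest to $v_i\cdot x$. It satisfies $t_i\equiv b_i$ and $0\le t_i\le qdP$. At $\pm(x,qr)$, player $i$ chooses $\pm(qr+t_i)$, truncated to $[-qw,qw]$.

As $r$ varies, $qr+t_i$ takes each value $a\equiv b_i$ with $|a|<qw$ exactly once, because $|a-t_i|\le qR$. So the actions with $|a|<qw$ have the prescribed probabilities. The two extreme actions are equally likely by symmetry. This is an error-free account for $S$.

**The error is at least $1-\varepsilon$.** Suppose $|a|<qw$, $\nu_i(a)>0$, and $a$ is optimal for player $i$ at $(x,y)$. Then $y+v_i\cdot x$ is within $1/2$ of $a\equiv\pm b_i$, so $i$ is one of the indices counted in (c). At any belief there are at most $\varepsilon N_0/4\le\varepsilon N/2$ such players.

In any account, the expected fraction of players who choose an extreme action is at most $\varepsilon/2$. Hence the expected fraction who best respond is at most $\varepsilon$. ∎
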